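\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\startpara}[1]{\vskip6pt\noindent{\bf #1.}}
\newcommand{\Nset}{\mathbb{N}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Pset}{\mathbb{P}}
\newcommand{\Eset}{\mathbb{E}}
\newcommand{\ptg}{\mathsf{P}}
\newcommand{\clocks}{\mathcal{X}}
\newcommand{\inv}{\mathit{inv}}
\newcommand{\enb}{\mathit{enab}}
\newcommand{\probt}{\mathit{prob}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\win}{\mathit{win}}
\newcommand{\lose}{\mathit{lose}}
\newcommand{\true}{\mathtt{true}}
\newcommand{\du}{\,\mathrm{d}u}
\DeclareMathOperator*{\opt}{opt}

\begin{document}

\title{Digital Clocks for Probabilistic Timed Games: Counterexamples and a
Short Proof for Integer Handovers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Digital Clocks for Probabilistic Timed Games}
\institute{}
\maketitle

\begin{abstract}
The digital clocks method analyses a real-time model by allowing only integer
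delays. Kwiatkowska, Norman and Parker stated that it preserves reachability
probabilities and expected prices in turn-based probabilistic timed games with
closed, diagonal-free constraints and bounded invariants. We show that both
statements are false, by games with four and three locations, so no proof at
full strength exists. We then prove both under one further hypothesis: control
passes between the two sides only when all clocks have integer values. This
includes the case of probabilistic timed automata. The proof is short and
self-contained, and uses one averaging identity in place of digitized
strategies, linear programming and compactness. For probabilities, we show that
the further hypothesis can be dropped for one clock, but not for two.
\end{abstract}

\section{Introduction}

Protocols and controllers often combine random choices, timing constraints and
participants with opposing goals. To model such systems, Kwiatkowska, Norman and
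Parker~\cite{KNP19} introduced \emph{turn-based probabilistic timed multi-player
games} (TPTGs). Clocks take real values, so these games have uncountably many
states. The main result of~\cite{KNP19}, its Theorems~1 and~2, reduces them to
finite games. It says that, for closed, diagonal-free constraints and bounded
invariants, confining the players to integer delays changes neither the optimal
probability of reaching a target nor the optimal expected price of doing so.

Our aim was a simpler proof of this result. That aim cannot be met as it stands,
because \emph{both theorems are false}. A player can profit from passing control
to the opponent strictly between two integer times. In
Section~\ref{counter-sect} we give a two-clock game whose reachability value is
$1$ in dense time and $0$ with digital clocks, and a one-clock game whose two
price values are $3/2$ and $1$. A third game has reachability value $1$ in dense
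time and $0$ on every grid of step $1/N$. All three satisfy every hypothesis
of~\cite{KNP19}.

In Section~\ref{correct-sect} we prove a corrected theorem. We keep the
restrictions on constraints and invariants, and show that both equalities hold
if control changes sides only at integer clock values. If just one side is
assured of receiving control at integer values, then that side does at least as
well in dense time as with digital clocks. The idea is to extend the digital
value function to real clock values by averaging over roundings. No dense-time
move improves on this extension, and at an integer state some move attains it.

Under the same restrictions, the argument gives three results that allow control
to change at any time. Digital clocks compute the value of the dense-time game
in which the clocks are randomly rounded at each change of control. They
correctly evaluate strategies that take a fixed action in each location as early
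or as late as possible. Finally, they preserve reachability probabilities in
one-clock games.

\startpara{Related Work}
Rounding all times by a common threshold is due to Henzinger, Manna and
Pnueli~\cite{HMP92}. The closest result to our corrected theorem is its
one-player case, the digital clocks theorem for probabilistic timed automata
(PTAs)~\cite{KNPS06}. That proof, which~\cite{KNP19} follows, handles
probabilities by digitizing strategies and prices by a totally unimodular linear
program.

Proving integrality by a uniformly random threshold is a known technique in
combinatorial optimisation~\cite{BTV99}, and on each unit cube our interpolation
is the Lov\'asz extension~\cite{Lov83}. Related ideas for timed models are the
corner points of clock regions~\cite{BBL08,Spr17} and the representation of runs
as convex combinations of integer-time runs~\cite{FSSW18}. The way we obtain
strategies from value iteration is standard~\cite{Put94}, and our one-clock
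argument uses a coarsening of region equivalence~\cite{AD94}.

We know of no earlier report that the theorems of~\cite{KNP19} fail, but the
underlying phenomena are not new. Bouyer, Cassez, Fleury and
Larsen~\cite{BCFL04} gave a priced timed game with a fractional optimal delay,
and our price example is a small variant of that idea; see also~\cite{BGH22} for
one-clock games. Cassez, Henzinger and Raskin~\cite{CHR02} showed that
dense-time control can succeed where every sampling rate fails. A dense-time
analysis of expected time in probabilistic timed games, based on regions, is
given in~\cite{FKNT16}.

\section{Background}

We write $\Rset$ for the non-negative reals. A \emph{turn-based stochastic game}
has a set of states, each owned by one player, and an initial state $\bar s$. In
state $s$ the owner picks a move $m$ from a non-empty set $A(s)$. A price
$R(s,m)\in\Rset$ is paid, and the next state is drawn from a discrete
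distribution determined by $s$ and $m$. Given a coalition $C$, we merge its
members into player~1 and all other players into player~2.

\startpara{Paths and strategies}
A path lists the states and moves of a play from $\bar s$. A strategy of
player~$i$ assigns, to each finite path ending in a state $s$ of that player, a
discrete distribution on $A(s)$. A profile $\sigma=(\sigma_1,\sigma_2)$ induces a
probability measure on infinite paths. Only countably many finite paths have
positive probability, so strategies need no measurability conditions.

\startpara{Properties}
For a target $F$, let $\Pset^\sigma(F)$ be the probability of visiting $F$. Let
$\Eset^\sigma(F)\in[0,\infty]$ be the expected sum of the prices paid before the
first visit, the sum running over the whole path if there is no visit. Player~1
maximises, so the \emph{values} are
\[
\Pset^C(F)=\sup_{\sigma_1}\inf_{\sigma_2}\Pset^{\sigma_1,\sigma_2}(F),
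\qquad
\Eset^C(F)=\sup_{\sigma_1}\inf_{\sigma_2}\Eset^{\sigma_1,\sigma_2}(F).
\]
The game is \emph{determined} for a property if exchanging $\sup$ and $\inf$ does
not change the value. The \emph{guarantee} of a strategy is the infimum (for
player~1) or supremum (for player~2) of the property over the opposing
strategies. A strategy is \emph{optimal} if its guarantee equals the value.

\section{Turn-based Probabilistic Timed Multi-Player Games}

We recall the model of~\cite{KNP19}. A \emph{valuation} of a finite set $\clocks$
of clocks is a map $v:\clocks\to\Rset$. Addition of a number, as in $v+t$, and
rounding act on each clock separately, and $v[X{:=}0]$ sets the clocks in $X$ to
zero. A \emph{closed, diagonal-free constraint} is a conjunction of inequalities
$x\le c$ and $x\ge c$ with $x\in\clocks$ and $c\in\Nset$.

\begin{definition}[TPTG syntax]
A TPTG has finite sets of players, locations, clocks and actions, and an initial
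location $\bar l$. Each location $l$ has an owner, an invariant constraint
$\inv(l)$ and a price rate $r_L(l)\in\Nset$. Each action $a$ offered in $l$ has
an enabling constraint $\enb(l,a)$, a price $r_\Act(l,a)\in\Nset$ and a
distribution $\probt(l,a)$ on outcomes $(X,l')$, where $X\subseteq\clocks$ and
$l'$ is a location.
\end{definition}

\begin{definition}[Dense-time and digital clocks semantics]
In the dense-time game, the states are the pairs $(l,v)$ with $v\models\inv(l)$,
each owned by the owner of $l$, and $\bar s=(\bar l,\mathbf 0)$. For $t\in\Rset$
and an action $a$ offered in $l$, the move $(t,a)$ is available in $(l,v)$ if
\[
v+t\models\inv(l)\wedge\enb(l,a).
\]
Its price is $t\cdot r_L(l)+r_\Act(l,a)$. An outcome $(X,l')$ is drawn from
$\probt(l,a)$, and the next state is $(l',(v+t)[X{:=}0])$.

The digital game allows only $t\in\Nset$, and caps each clock $x$ at $k_x+1$,
where $k_x$ is the largest constant compared with $x$ (zero if there is none).
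\end{definition}

Invariants are convex, so one that holds at both ends of a delay holds
throughout it. For the semantics to define a game, every reachable state must
have an available move, and the successors of its available moves must satisfy
their invariants. We take this for granted, as does~\cite{KNP19}. For a set $F$
of target locations, we mark the dense-time and digital values by the subscripts
$\Rset$ and $\Nset$. The hypotheses of~\cite{KNP19} are as follows.

\startpara{Assumption 1}
{\em (a) Invariants are bounded. (b) Constraints are closed and diagonal-free.
(c) Probabilities are rational. (d) The syntactic non-Zeno condition
of~\cite{NPS13} holds: on every cycle, some clock is reset and is also required
to be at least $1$.}

\medskip\noindent
Theorems~1 and~2 of~\cite{KNP19} assert that, under Assumption~1 and for all $C$
and $F$,
\begin{align}
\Pset^C_\Rset(F)&=\Pset^C_\Nset(F), \tag{P}\label{P-eqn}\\
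\Eset^C_\Rset(F)&=\Eset^C_\Nset(F). \tag{E}\label{E-eqn}
\end{align}

\section{Failure of the Digital Clocks Semantics}\label{counter-sect}

Table~\ref{games-tab} defines three games. Each has players $1$ and $2$, with
$C=\{1\}$, initial location $l_0$ and target $F=\{\win\}$. Every action has a
single outcome, and prices that are not shown are zero. Besides the conjuncts
shown, every invariant contains $w\le2$ for every clock $w$ of the game. The
locations $\win$ and $\lose$ are sinks owned by player~2, and entering them
resets all clocks. For each clock $w$, a sink has a self-loop that requires
$w\ge1$ and resets all clocks. These loops form the only cycles. Hence
Assumption~1 holds, and every state has an available move.

\begin{table}[t]
\centering
\caption{The games $\ptg_1$ (clocks $x,y$), $\ptg_2$ (clock $x$) and $\ptg_3$
(clocks $x,y,z$)}\label{games-tab}
\setlength{\tabcolsep}{4pt}
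\begin{tabular}{c|cccc|ccl}
game & location & owner & invariant & rate & action & enabled if & effect\\
\hline
$\ptg_1$ & $l_0$ & 1 & $x\le1$ & & $a$ & $\true$ & reset $y$, go to $l_1$\\
 & $l_1$ & 2 & $y\le0$ & & $a$ & $\true$ & go to $\win$\\
 & & & & & $b$ & $x\le0$ & go to $\lose$\\
 & & & & & $c$ & $x\ge1$ & go to $\lose$\\
\hline
$\ptg_2$ & $l_0$ & 1 & $x\le1$ & 1 & $a$ & $\true$ & go to $l_1$\\
 & $l_1$ & 2 & $x\le1$ & 2 & $a$ & $\true$ & pay $1$, go to $\win$\\
 & & & & & $b$ & $x\ge1$ & go to $\win$\\
\hline
$\ptg_3$ & $l_0$ & 2 & $x\le1$ & & $a$ & $\true$ & reset $y$, go to $l_1$\\
 & $l_1$ & 1 & & & $a$ & $\true$ & reset $z$, go to $l_2$\\
 & & & & & $b$ & $x\le0$ & go to $\win$\\
 & $l_2$ & 2 & $z\le0$ & & $a$ & $\true$ & go to $\win$\\
 & & & & & $b$ & $x\le1$ & go to $\lose$\\
 & & & & & $c$ & $y\ge1$ & go to $\lose$
\end{tabular}
\end{table}

\begin{theorem}\label{counter-thm}
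Assumption~1 implies neither \eqref{P-eqn} nor \eqref{E-eqn}. More precisely:
\begin{enumerate}
\item in $\ptg_1$ we have $\Pset^C_\Rset(F)=1$ and $\Pset^C_\Nset(F)=0$;
\item in $\ptg_2$ we have $\Eset^C_\Rset(F)=3/2$ and $\Eset^C_\Nset(F)=1$;
\item in $\ptg_3$ we have $\Pset^C_\Rset(F)=1$, but for every integer $N\ge1$ the
value is $0$ when delays are confined to multiples of $1/N$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each game let $t\in[0,1]$ be the delay chosen in $l_0$. The opponent sees $t$
before replying, so randomising over $t$ gains nothing.

1. No time can pass in $l_1$. If $t=1/2$, only $a$ is available there, and it
leads to $\win$. If $t=0$ or $t=1$, player~2 moves to $\lose$ by $b$ or $c$
respectively.

2. In $l_1$ the best reply is either to take $a$ at once or to wait $1-t$ and
take $b$. The total price is therefore
\[
t+\min\{1,\,2(1-t)\}=\min\{1+t,\,2-t\}.
\]
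This is $1$ for $t\in\{0,1\}$ and has maximum $3/2$, at $t=1/2$.

3. In dense time, if $t=0$ then player~1 takes $b$ at once. If $t>0$, player~1
waits $1-t/2$ and takes $a$. The play enters $l_2$ with $x=1+t/2>1$ and
$y=1-t/2<1$, and must proceed to $\win$. On the grid, player~2 chooses $t=1/N$,
which disables $b$ in $l_1$. On entry to $l_2$, the clock $x$ is a multiple of
$1/N$ and $y=x-1/N$. So $x\le1$ or $y\ge1$, and player~2 moves to $\lose$. \qed
\end{proof}

The error can have either sign: with $C=\{2\}$ and $F=\{\lose\}$, the game
$\ptg_1$ has dense-time value $0$ and digital value $1$. It also affects expected
time. In $\ptg_1$, make every rate $1$, replace the loops of $\win$ by an action
to $\lose$ that requires $x\ge2$, and take $C=\{1\}$ and $F=\{\lose\}$. Against
the best reply, the total time is $t+2$ if $0<t<1$ and $t$ otherwise. The values
are thus $3$ and $1$. No strategy guarantees $3$, so the existence of optimal
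dense-time strategies, stated in~\cite[Proposition~1]{KNP19}, fails too.

\startpara{The gap in the published argument}
The proofs in~\cite{KNP19} translate whole strategy \emph{profiles} between the
two semantics. This compares the best and worst payoffs over all profiles, which
is enough for one player. It does not compare the $\sup\inf$ values. For
instance, the proof of Theorem~1 in Appendix~A of~\cite{KNP19} concludes that a
dense-time strategy $\sigma_1$ and its digitization have the same guarantee. In
$\ptg_1$, waiting $1/2$ guarantees $1$, while every digital strategy guarantees
$0$. Rounding the delay gives the opponent a reply that was not available
before.

\section{Correctness of the Digital Clocks Semantics for Integer
Handovers}\label{correct-sect}

Throughout this section we fix a TPTG satisfying Assumption~1(a) and~(b), a
coalition $C$ and a target $F$. From~(a) we need only that each invariant bounds
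some clock from above. Prices may be any non-negative reals.

\begin{definition}[Handover]
A \emph{handover to player~$i$} is a transition of the dense-time game from a
reachable non-target state of the other player to a non-target state of
player~$i$. It is an \emph{integer handover} if every clock has an integer value
in the state entered.
\end{definition}

For example, all handovers are integer if every outcome that passes control
between $C$ and its complement resets all clocks, or resets all those not fixed
to a constant by the enabling constraint. If $C$ contains all players or none,
there are no handovers. This is the case of PTAs.

We begin with two simplifications. First, we remove the cap from the digital
game. The cap affects neither constraints nor prices. Nor does it merge two
successors of one move, since these can differ in a clock only when that clock
is zero in exactly one of them. Capping is therefore a bijection on paths that
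preserves owners, moves, probabilities and prices. From now on, the digital game
is the dense-time game restricted to integer delays.

Second, probabilities are a special case of prices. If $\bar l\in F$, then every
reachability probability is $1$. Otherwise, set $r_L=0$ and let $r_\Act(l,a)$ be
the probability that $\probt(l,a)$ selects a location in $F$. The expected price
counted at step $k$ is then the probability of first entering $F$ at that step,
so $\Eset^\sigma(F)=\Pset^\sigma(F)$ for all $\sigma$. We therefore give proofs
only for prices.

Let $S$ be the set of reachable dense-time states, and $S_\Nset\subseteq S$ the
set of those with integer valuations. For $s\in S_\Nset$, let $A_\Nset(s)$ be the
set of available moves with integer delay. For a function $f$ from states to
$[0,\infty]$, a state $s=(l,v)$ and a move $m=(t,a)\in A(s)$, put
\[
Qf(s,m)=t\cdot r_L(l)+r_\Act(l,a)
+\sum_{(X,l')}\probt(l,a)(X,l')\cdot f\bigl(l',(v+t)[X{:=}0]\bigr),
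\]
where the sum is over outcomes of positive probability.

\begin{definition}[Rounding and interpolation]
For $u\in[0,1)$, $s=(l,v)\in S$, $m=(t,a)\in A(s)$ and
$f:S_\Nset\to[0,\infty]$, let
\[
[s]_u=(l,\lfloor v+u\rfloor),\qquad
[m]_u=(\lceil t-u\rceil,a),\qquad
\hat f(s)=\int_0^1 f([s]_u)\du .
\]
\end{definition}

The integrand is a step function of $u$, and $\hat f=f$ on $S_\Nset$. The
following lemma says that a dense-time move is the average of its roundings.

\begin{lemma}\label{round-lem}
Let $s\in S$ and $m\in A(s)$. Then $[s]_u\in S_\Nset$ and
$[m]_u\in A_\Nset([s]_u)$ for all $u\in[0,1)$. Moreover, for every
$f:S_\Nset\to[0,\infty]$,
\begin{equation}\label{avg-eqn}
Q\hat f(s,m)=\int_0^1 Qf([s]_u,[m]_u)\du .
\end{equation}
\end{lemma}
\begin{proof}
Write $s=(l,v)$ and $m=(t,a)$. Put $d=\lceil t-u\rceil\in\Nset$ and $u'=u+d-t$.
Then $u'$ is the fractional part of $u-t$, so $u\mapsto u'$ is a
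measure-preserving bijection of $[0,1)$. As $d=t+u'-u$ is an integer, we obtain
\begin{equation}\label{shift-eqn}
\int_0^1 d\du=t
\qquad\text{and}\qquad
\lfloor v+u\rfloor+d=\lfloor (v+t)+u'\rfloor .
\end{equation}
For any $\theta\in[0,1)$, the map $r\mapsto\lfloor r+\theta\rfloor$ is
non-decreasing and fixes the integers. It therefore preserves closed constraints
and commutes with resets. Taking $\theta=u$ shows that $[s]_u$ satisfies its
invariant. Taking $\theta=u'$ and using \eqref{shift-eqn} shows that $[m]_u$ is
available in $[s]_u$, and that
\begin{quote}
if an outcome $(X,l')$ leads from $s$ under $m$ to $s'$, then it leads from
$[s]_u$ under $[m]_u$ to $[s']_{u'}$.
\end{quote}
Since $[\bar s]_u=\bar s$ and $u\mapsto u'$ is onto, induction along a path shows
that all roundings of reachable states are reachable. Finally, integrate
$Qf([s]_u,[m]_u)$ term by term. The delay $d$ integrates to $t$, and each
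$f([s']_{u'})$ integrates to $\hat f(s')$. This gives \eqref{avg-eqn}. \qed
\end{proof}

\begin{theorem}\label{main-thm}
Consider a TPTG satisfying Assumption~1(a) and~(b), a coalition $C$ and a set
$F$ of locations.
\begin{enumerate}
\item If all handovers to player~1 are integer, then
$\Pset^C_\Rset(F)\ge\Pset^C_\Nset(F)$ and $\Eset^C_\Rset(F)\ge\Eset^C_\Nset(F)$.
\item If all handovers to player~2 are integer, then
$\Pset^C_\Rset(F)\le\Pset^C_\Nset(F)$ and $\Eset^C_\Rset(F)\le\Eset^C_\Nset(F)$.
\end{enumerate}
If all handovers are integer, then \eqref{P-eqn} and \eqref{E-eqn} hold, and both
games are determined for both properties.
\end{theorem}
\begin{proof}
We apply value iteration to the digital game. Define functions $W_n$ on
$S_\Nset$, all zero on target states, by $W_0=0$ and, on non-target states,
\[
W_{n+1}(s)=\opt_{m\in A_\Nset(s)}QW_n(s,m).
\]
Here $\opt$ is $\max$ in states of player~1 and $\min$ in states of player~2. The
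set $A_\Nset(s)$ is non-empty by Lemma~\ref{round-lem}, and finite because
invariants are bounded. The sequence $W_n$ is non-decreasing, with a limit
$W:S_\Nset\to[0,\infty]$. Such limits commute with finite sums, maxima and minima,
so $W(s)=\opt_m QW(s,m)$ on non-target states.

Let $(f,g)$ be $(W_n,W_{n+1})$ or $(W,W)$, and let $s\in S$ be a non-target
state. We have two facts.
\begin{description}
\item[(A)] Every $m\in A(s)$ satisfies $Q\hat f(s,m)\le\hat g(s)$ if player~1
owns $s$, and $Q\hat f(s,m)\ge\hat g(s)$ if player~2 owns $s$.
\item[(B)] If $s\in S_\Nset$, then some $m\in A_\Nset(s)$ satisfies
$Q\hat f(s,m)=\hat g(s)$. We call such a move \emph{$f$-greedy}.
\end{description}
For (A), the corresponding inequality between $Qf([s]_u,[m]_u)$ and $g([s]_u)$
holds for each $u$, and we integrate it using \eqref{avg-eqn}. For (B), take a
move that attains $\opt$.

Suppose that all handovers to player~$i$ are integer, and that player~$i$ uses
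integer delays at integer states. Then, before the target is reached, player~$i$
only ever moves from integer states. Indeed, each state where it moves is
initial, or is entered by a handover, or is entered by its own integer move from
an integer state. So player~$i$ can play greedily at every turn, whatever the
opponent does.

Let $s_k$ be the state after $k$ steps and $R_k$ the price paid so far, both
frozen once the target is reached. If a move $m$ is made in a non-target state
$s_k$, then the conditional expectation of $R_{k+1}+\hat f(s_{k+1})$ is
$R_k+Q\hat f(s_k,m)$.

\emph{Player~1.} Fix $n$. At each step $k<n$ at which it moves, let player~1
play a $W_{n-k-1}$-greedy move. Against any opponent, (A) and (B) show that the
expectation of $R_k+\hat W_{n-k}(s_k)$ is non-decreasing for $0\le k\le n$.
Hence the expectation of $R_n$ is at least $W_n(\bar s)$. Since $n$ is arbitrary,
$\sup_{\sigma_1}\inf_{\sigma_2}\Eset^{\sigma_1,\sigma_2}(F)\ge W(\bar s)$.

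\emph{Player~2.} Let player~2 always play a $W$-greedy move. Against any
opponent, (A) and (B) show that the expectation of $R_k+\hat W(s_k)$ is
non-increasing. Hence each $R_k$ has expectation at most $W(\bar s)$. By monotone
convergence,
$\inf_{\sigma_2}\sup_{\sigma_1}\Eset^{\sigma_1,\sigma_2}(F)\le W(\bar s)$.

In the digital game every state is integer, so both arguments apply without any
hypothesis on handovers. Since $\sup\inf\le\inf\sup$, that game is determined and
has value $W(\bar s)$. In the dense-time game the first argument now gives
part~1, the second gives part~2, and together they give determinacy. \qed
\end{proof}

The games $\ptg_1$ and $\ptg_2$ have no handovers to player~1, so the
inequalities in part~1 can be strict. A single fractional handover in a play is
enough to destroy equality.

We next draw two consequences that need no hypothesis on handovers. The first
identifies a dense-time game whose value digital clocks do compute.

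\begin{corollary}\label{random-cor}
Under Assumption~1(a) and~(b), modify the dense-time game so that the state $s$
entered by a handover is at once replaced by $[s]_u$, for a fresh uniform
$u\in[0,1)$. The modified game has the digital values for both properties.
\end{corollary}
\begin{proof}
The replacement has finitely many possible results and fixes integer states. It
leaves $Q\hat f$ unchanged, because $\int_0^1\hat f([s]_u)\du=\hat f(s)$. So (A)
and (B) still hold, and all handovers are now integer. The proof of
Theorem~\ref{main-thm} applies. \qed
\end{proof}

The second can certify a value after the digital game has been solved. A
\emph{boundary strategy} fixes, for each non-target location $l$ of its player,
an action $a_l$ and one of the instructions `earliest' and `latest'. We require
that $a_l$ be available after some delay in every reachable state at $l$. The
strategy takes $a_l$ after the least or greatest such delay, as instructed.

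\begin{corollary}\label{boundary-cor}
Under Assumption~1(a) and~(b), and for either property, a boundary strategy has
the same guarantee in both semantics. In particular, if both players have
boundary strategies that are optimal in the digital game, then the two values
agree and these strategies are optimal in dense time.
\end{corollary}
\begin{proof}
Let $\sigma$ be a boundary strategy. Its delay in $s=(l,v)$ is one of
\begin{gather*}
\max\bigl(\{0\}\cup\{c-v(x)\mid x\ge c\text{ occurs in }\enb(l,a_l)\}\bigr),\\
\min\{c-v(x)\mid x\le c\text{ occurs in }\inv(l)\wedge\enb(l,a_l)\}.
\end{gather*}
We have $\lceil c-v(x)-u\rceil=c-\lfloor v(x)+u\rfloor$ and $\lceil-u\rceil=0$,
so $[\sigma(s)]_u=\sigma([s]_u)$. In the player's non-target states, delete every
move other than $\sigma(s)$, and give these states to the opponent. The remaining
moves are closed under rounding, so Lemma~\ref{round-lem} still holds, and there
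are no handovers. By the proof of Theorem~\ref{main-thm}, the resulting game has
the same value in both semantics. These values are the two guarantees of
$\sigma$. The last claim follows because the value lies between the guarantee of
any player~1 strategy and that of any player~2 strategy. \qed
\end{proof}

Finally, we show that the second clock in $\ptg_1$ and the price rates in
$\ptg_2$ are both needed.

\begin{theorem}\label{one-thm}
For every one-clock TPTG satisfying Assumption~1(a) and~(b), and all $C$ and
$F$, equality \eqref{P-eqn} holds. If in addition $r_L=0$, then \eqref{E-eqn}
holds.
\end{theorem}
\begin{proof}
Our encoding of probabilities has $r_L=0$, so it suffices to prove the second
claim. For $s=(l,v)$, let $\lceil s\rceil=(l,\lceil v\rceil)$. The ceiling
function preserves closed constraints and commutes with resets. Hence
\[
m=(t,a)\;\longmapsto\;m'=(\lceil v+t\rceil-\lceil v\rceil,\,a)
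\]
maps $A(s)$ into $A_\Nset(\lceil s\rceil)$, and an outcome that leads from $s$
under $m$ to $s'$ leads from $\lceil s\rceil$ under $m'$ to $\lceil s'\rceil$. By
induction along paths, $\lceil s\rceil\in S_\Nset$ for all $s\in S$. The map is
onto, as $(d,a)\in A_\Nset(\lceil s\rceil)$ is the image of
$(\lceil v\rceil+d-v,a)\in A(s)$.

Now redefine $\hat f(s)=f(\lceil s\rceil)$. Since $r_L=0$, we have
$Q\hat f(s,m)=Qf(\lceil s\rceil,m')$. So (A) holds and, because the map is onto,
\emph{every} non-target state has a move that attains equality in (A). Both
players can therefore play greedily at every turn, and the last three paragraphs
of the proof of Theorem~\ref{main-thm} apply unchanged. \qed
\end{proof}

\section{Conclusions}

The digital clocks theorems of~\cite{KNP19} are false as stated. With closed,
diagonal-free constraints and bounded invariants, they hold when all handovers
are integer, and the one for probabilities also holds for all one-clock games.
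The proofs need neither rational probabilities nor a non-Zeno condition.

Integer handovers are a real restriction. In particular, a time-bounded property
adds a clock that is never reset, which will usually make some handovers
fractional. Corollary~\ref{boundary-cor} may still apply in that situation. We
have not re-examined the case studies of~\cite{KNP19}. The numbers reported there
are values of digital games, and a separate argument is needed to show that they
are also the dense-time values.

\end{document}
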